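# A hedged sample-path approach to multi-stage stochastic linear optimization

Claude

*Autonomous unpublished manuscript*

Sample robust optimization keeps unrestricted decision rules from overfitting by evaluating each of $N$ sample paths at its worst perturbation within a radius $\epsilon$. This protection has a price of order $\epsilon$, because the adversary climbs the slope of the cost. We ask whether that price is necessary and show that it is not. We give each sample path a linear hedge against its own perturbation and optimize the hedges together with the decision rule. If the $d$-dimensional process has a density bounded above and below on a convex set, then with high probability the hedged objective still bounds the expected cost of every measurable decision rule. If the cost of an optimal rule is a difference of convex functions, the price falls to order $\epsilon^2$, and the regret is $N^{-\min\{2/d,\,1/2\}}$ up to logarithms. No method has a better exponent on this class. Without hedges, no norm or radius improves on $N^{-1/d}$ when $d\ge3$. The analysis also yields a centered version of the classical optimal matching theorem, with critical dimension four.

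*Key words*: Stochastic programming. Robust optimization. Minimax rates. Optimal matching.

## 1. Introduction

In a multi-stage problem, each decision may be any function of what has been observed so far. This freedom makes historical data hard to use. A decision rule fitted to finitely many sample paths can recognize a path from its first observation and then act as though it knew the future.

Bertsimas, Shtern, and Sturt (2023), abbreviated BSS below, proposed a simple remedy. They surround each sample path by a small ball and minimize the average of the worst-case costs over these balls. Their approach needs no model of the correlation across time and no restriction on the decision rules. They stress that its robustness serves to prevent overfitting and does not express aversion to risk.

The approach nevertheless pays for robustness as a risk-averse decision maker would. On a ball of radius $\epsilon$, a cost with nonzero slope rises by order $\epsilon$, even under an optimal decision rule. The balls cover a $d$-dimensional support only when $\epsilon$ is at least of order $N^{-1/d}$. This raises the question studied here: *must one pay for the slope of the cost in order to prevent overfitting?*

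Our main contribution is to show that paying for its curvature is enough. We let the optimizer subtract a linear function of the perturbation on each ball, subject to a charge of $\epsilon^2$ times the largest slope used. The result is again a multi-stage robust linear optimization problem, with the same constraints. We prove the following.

1. The hedged objective is an upper bound on the true cost, simultaneously for all measurable decision rules. For $d\ge5$, a radius of order $(\log N/N)^{1/d}$ suffices, as it does without hedges (Theorem 2).
2. The error is of the order of the *square* of the radius (Theorem 1). The density need not be continuous, and the optimal cost may have kinks.
3. The resulting rate is minimax optimal up to logarithms. For $d\ge4$, its exponent is twice the best exponent of the unhedged approach (Theorem 3).

The first statement is the difficult one. The hedges are $Nd$ additional parameters fitted to $N$ observations, with no requirement that neighboring hedges agree. We show that whatever the optimizer gains in sample from disagreeing hedges, it loses on the overlaps of the balls.

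Section 2 fixes the setting, and Section 3 introduces the hedged problem. Section 4 states the upper and lower bounds. Section 5 gives a finite reformulation, Section 6 derives the matching theorem, and Section 7 concludes. The longer proofs are in the appendices.

### 1.1. Related literature

BSS prove asymptotic bounds on the optimal cost of their approach and identify it with distributionally robust optimization over an $\infty$-Wasserstein ball. Later work treats two-stage problems (Bertsimas et al. 2022, Dai and Ho 2026), side information (Bertsimas, McCord, and Sturt 2023), and optimal stopping (Sturt 2023).

A rate for the approach follows from optimal matching theory (Ajtai et al. 1984, Shor and Yukich 1991). For $d\ge3$ and a density bounded above and below on a Lipschitz domain, the empirical distribution is within $\infty$-Wasserstein distance $O((\log N/N)^{1/d})$ of the truth with high probability (García Trillos and Slepčev 2015). This gives regret of the same order when the optimal cost is Lipschitz. Approaches based on the nested distance have guarantees of order $N^{-1/d}$ or slower, under different assumptions on the transition kernels (Backhoff et al. 2022, Gao et al. 2024).

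Our hedges are multipliers for a constraint on the adversary's mean perturbation. Such martingale constraints, both exact and approximate, were introduced into optimal-transport robust optimization by Li et al. (2022), who related them to Tikhonov regularization. Xie and Huo (2023) correct the bias of parametric Wasserstein estimators, and a recent preprint (arXiv:2612.46033) adds first-moment information to a Wasserstein ball. What we prove is that a local ambiguity set still contains the true distribution after the martingale constraint is imposed.

The exponent $2/d$ is familiar from empirical averages of convex Lipschitz functions and of twice differentiable functions (Bronshtein 1976, Kloeckner 2020). One could obtain it by restricting costs to such a class. One could also use the class to define an ambiguity set, in the spirit of Zeng and Lam (2022). The first route gives up unrestricted decision rules, and the second adds an infinite-dimensional variable that couples all sample paths.

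By the duality of Gozlan et al. (2017), the bound for convex functions provides a coupling of the empirical and true distributions with small mean drift. Matching theory provides another coupling, with small maximal displacement. Our method requires one coupling with both properties. To our knowledge, its existence was not known.

### 1.2. Notation

We fix an arbitrary norm $\|\cdot\|$ on $\mathbb R^d$, with dual norm $\|\cdot\|_*$, and write $|\cdot|$ for the $\ell_\infty$-norm. The sample paths $\hat\xi^1,\dots,\hat\xi^N$ are independent draws from a distribution $\mathbb P$ with support $S$. We write $\widehat{\mathbb E}$ for the average over them, and $t^-=\max\{-t,0\}$. Positive constants $c,C$ may change from line to line. They depend only on $d$, the norm, and the constant $\kappa$ of Assumption 1, as does the meaning of "$N$ is large."

## 2. Problem Setting

The process $\xi=(\xi_1,\dots,\xi_T)\in\mathbb R^d$ is revealed over $T$ stages. A decision rule $x$ consists of measurable functions $x_t(\xi_1,\dots,\xi_{t-1})$, some components of which may be required to be integer. The cost of $x$ on a path $\zeta$ is

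$$F_x(\zeta)=\sum_{t=1}^T\mathbf c_t(\zeta)\cdot x_t(\zeta_1,\dots,\zeta_{t-1}).$$

We call $x$ *feasible at* $\zeta$ if $\sum_t\mathbf A_t(\zeta)x_t(\zeta_1,\dots,\zeta_{t-1})\le\mathbf b(\zeta)$. The coefficients $\mathbf c_t,\mathbf A_t,\mathbf b$ are affine in $\zeta$. The stochastic problem is

$$J^*=\inf_x\big\{\mathbb E[F_x(\xi)]:\ x\text{ is feasible at }\xi\text{ almost surely}\big\}.\tag{1}$$

The *regret* of $x$ is $\mathbb E[F_x(\xi)]-J^*$ if $x$ is feasible for (1), and is infinite otherwise.

Both $\mathbb P$ and $S$ are unknown. We are given the sample paths and a convex set $\Xi\supseteq S$. With the uncertainty sets $\mathcal U^j=\{\zeta\in\Xi:\|\zeta-\hat\xi^j\|\le\epsilon\}$, the approach of BSS solves

$$\widehat J_N=\inf_x\Big\{\frac1N\sum_{j=1}^N\sup_{\zeta\in\mathcal U^j}F_x(\zeta):\ x\text{ is feasible at every }\zeta\in\textstyle\bigcup_j\mathcal U^j\Big\}.\tag{2}$$

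## 3. A Hedged Approach to Multi-Stage Stochastic Linear Optimization

We attach a vector $\lambda^j\in\mathbb R^d$, called a *hedge*, to each sample path and solve

$$\begin{aligned}\widetilde J_N=\ \inf_{x,\,\lambda^1,\dots,\lambda^N}\quad&\frac1N\sum_{j=1}^N\sup_{\zeta\in\mathcal U^j}\Big\{F_x(\zeta)-\lambda^j\cdot(\zeta-\hat\xi^j)\Big\}+\epsilon^2\max_j\|\lambda^j\|_*\\ \text{subject to}\quad&x\text{ is feasible at every }\zeta\in\textstyle\bigcup_j\mathcal U^j.\end{aligned}\tag{3}$$

The hedges are discarded once the problem is solved, and the radius remains the only tuning parameter. Zero hedges recover (2), so $\widetilde J_N\le\widehat J_N$.

A hedge can cancel the slope of the cost on its own ball. The following example shows that an uncancelled slope can distort the decisions, even when it comes from a cost that no decision affects.

**Example 1.** Let $d\ge4$. A trader buys capacity $w\in[0,1]$, observes $z$ uniform on $[0,1]^{d-1}$, and takes a position $x(z)\in[-w,w]$. An independent price change $y$, uniform on $[-1,1]$, is then revealed. The cost is

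$$\frac w8+\sum_{i=1}^{d-1}z_i+y\,x(z).$$

Capacity is worthless, and the regret equals $w/8$. Take $\Xi=\mathbb R^{d-1}\times[-1,1]$ and the $\ell_\infty$-norm. In (2), the term $\sum_iz_i$ draws the adversary to one corner of each box, and a decision rule can recognize these corners. Appendix A shows that, for large $N$ and with probability at least $0.9$, optimal solutions of (2) have regret at least $cN^{-1/(d-1)}$ for *every* radius $\epsilon\le1/8$. By Theorem 1 below, Problem (3) achieves regret $N^{-2/d}$ up to logarithms. □

## 4. Rates of Convergence

### 4.1. Assumptions

Our first assumption places no smoothness requirement on the distribution or on its conditional distributions.

**Assumption 1.** *For some $\kappa\ge1$, the support $S$ is a convex subset of $[-\kappa,\kappa]^d$, and $\mathbb P$ has a density with values in $[1/\kappa,\kappa]$ on $S$.*

The second assumption concerns the uncertainty sets. It includes the balls of Section 2 and leaves room for the rounding used in Section 5. Define

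$$\rho_N=\begin{cases}(\log N/N)^{1/4},&d\le3,\\ ((\log N)^3/N)^{1/4},&d=4,\\ (\log N/N)^{1/d},&d\ge5.\end{cases}$$

**Assumption 2.** *The radius satisfies $C_*\rho_N\le\epsilon\le1$, where the constant $C_*$ is fixed in Appendix C, and*

$$\{\zeta\in S:\|\zeta-\hat\xi^j\|\le\epsilon\}\subseteq\mathcal U^j\subseteq\{\zeta\in\Xi:\|\zeta-\hat\xi^j\|\le2\epsilon\}.$$

The choice $\epsilon=\rho_N\log\log N$ meets the requirement for large $N$ without knowledge of $C_*$. The last assumption concerns a single optimal rule. The rules over which we optimize remain unrestricted.

**Assumption 3.** *There are an optimal rule $x^*$ for (1) and convex $L$-Lipschitz functions $F_1,F_2$ on $\mathbb R^d$ with the following property. At every $\zeta\in\Xi$ within distance $2\epsilon$ of $S$, the rule $x^*$ is feasible and $F_{x^*}(\zeta)=F_1(\zeta)-F_2(\zeta)$.*

On compact convex sets, differences of convex Lipschitz functions include continuous piecewise affine functions and functions with Lipschitz gradient. They are closed under sums, products, maxima, and minima (see Hartman 1959). For example, the cost of a capacitated base-stock policy has this form whenever its target levels are smooth or piecewise affine in past demand. The method does not need to know $L$.

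### 4.2. Main result

**Theorem 1.** *Let Assumptions 1 and 2 hold and let $N$ be large. With probability at least $1-2N^{-2}$:*

*(a) For every feasible solution $(x,\lambda)$ of (3), the rule $x$ is feasible for (1), and $\mathbb E[F_x(\xi)]$ is at most the objective value of $(x,\lambda)$.*

*(b) If Assumption 3 also holds, then*

$$J^*\le\widetilde J_N\le J^*+CL\epsilon^2,$$

*and every $\eta$-optimal solution of (3) has regret at most $CL\epsilon^2+\eta$.*

*Proof.* Given in Appendix B. □

For $d\ge5$ and $\epsilon=C_*\rho_N$, the regret is $O((\log N/N)^{2/d})$. For $d\le4$, it is $N^{-1/2}$ up to logarithms. The constants do not depend on the numbers of decisions or constraints.

Theorem 1 rests on the following inequality, which is a second-order counterpart of Theorem 2 of BSS. Let $\mathcal B$ index the sample paths within distance $\epsilon$ of the boundary $\partial S$.

**Theorem 2.** *Let Assumptions 1 and 2 hold and let $N$ be large. With probability at least $1-N^{-2}$, the sets $\mathcal U^j$ cover $S$, and*

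$$\mathbb E[f(\xi)]\le\frac1N\sum_{j=1}^N\sup_{\zeta\in\mathcal U^j}\Big\{f(\zeta)-\lambda^j\cdot(\zeta-\hat\xi^j)\Big\}+\epsilon^2\max_{j\in\mathcal B}\|\lambda^j\|_*$$

*for all measurable $f:\mathbb R^d\to\mathbb R$ and all $\lambda^1,\dots,\lambda^N\in\mathbb R^d$.*

*Proof.* Given in Appendix C. □

No term depends on the size or regularity of $f$, and hedges away from the boundary are free. Problem (3) charges for all hedges only because $S$ is unknown.

**Remark 1.** Suppose we use the balls of Section 2 and add a fixed bound $\|\lambda^j\|_*\le\bar\Lambda$ to (3). Then $\widehat J_N-\bar\Lambda\epsilon\le\widetilde J_N\le\widehat J_N$. The asymptotic bounds of BSS therefore carry over under their assumptions, which require no density. Theorem 1 remains valid if $\bar\Lambda\ge2L$.

### 4.3. Lower bounds

Let $\mathcal C$ be the class of problems and distributions, with $\Xi=\mathbb R^d$, that satisfy Assumption 1 with $\kappa=2$ and Assumption 3 with $L=1$ for every radius.

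**Theorem 3.** *Let $N$ be large.*

*(a) For every method that maps the problem data and the sample paths to a decision rule, some instance in $\mathcal C$ has expected regret at least $cN^{-\min\{2/d,\,1/2\}}$.*

*(b) Let $d\ge3$. For every norm, there is an instance in $\mathcal C$ such that, with probability at least $1-N^{-2}$, for all $\epsilon\ge0$, every optimal solution of (2) has regret at least $cN^{-1/d}$.*

*Proof.* Given in Appendix D. □

Part (a) matches Theorem 1 up to logarithms. Part (b) holds for all radii at once, so it covers radii selected by cross-validation. The instances in both parts have only continuous variables, but their size may grow with $N$. Example 1 separates (2) from (3) on a fixed problem.

## 5. A Finite Reformulation

Consider the setting in which BSS develop linear decision rules: $\mathbf c_t$ and $\mathbf A_t$ are constant and all decisions are continuous. Let $\Xi$ be $\mathbb R^d$ or $\mathbb R^d_+$, and use the $\ell_\infty$-norm.

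Take a cell of the grid $\epsilon\mathbb Z^d$ that contains $\hat\xi^j$. Let $\mathcal U^j$ be the union of that cell and all cells touching it, intersected with $\Xi$. These sets satisfy the inclusions of Assumption 2. Let $V^j$ be the set of grid nodes in $\mathcal U^j$, which has at most $4^d$ elements.

**Proposition 1.** *In this setting, replacing each $\mathcal U^j$ by $V^j$ does not change the optimal value of (3). The resulting problem is a linear optimization problem with at most $4^dN$ scenarios. Multilinear interpolation of an optimal solution of that problem is optimal for (3).*

*Proof.* Replacing $\mathcal U^j$ by $V^j$ can only lower the value. The finite problem has one vector $x_t(a_1,\dots,a_{t-1})$ for each prefix of a node $a\in\bigcup_jV^j$, and it is linear after adding epigraph variables.

Given a solution, interpolate each $x_t$ multilinearly in its own arguments. For $\zeta\in\mathcal U^j$, the $d$-dimensional interpolation weights form a product distribution on $V^j$ with mean $\zeta$. Its marginal on the first $t-1$ stages gives the weights used for $x_t$. Thus each constraint at $\zeta$, and the quantity $F_x(\zeta)-\lambda^j\cdot(\zeta-\hat\xi^j)$, is an average of its counterparts on $V^j$. The interpolated rule is therefore feasible and has the same objective value. □

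This interpolation is the classical device behind the bounds of Madansky (1959) and Frauendorfer (1996). For fixed $d$, it delivers the guarantee of Theorem 1 through one linear optimization problem whose size is linear in $N$.

## 6. Relationships with Distributionally Robust Optimization

In (2), the adversary may replace each $\hat\xi^j$ by any distribution $\mathbb Q_j$ on $\mathcal U^j$. The hedges in (3) are the multipliers of the further constraint

$$\frac1N\sum_{j=1}^N\big\|\mathbb E_{\mathbb Q_j}[\zeta]-\hat\xi^j\big\|\le\epsilon^2.\tag{4}$$

The adversary can still spread each path over a distance $\epsilon$, but can shift the paths by only $\epsilon^2$ on average. This weaker adversary can still produce the true distribution.

**Theorem 4.** *Let Assumption 1 hold, let $\epsilon=C_*\rho_N$, and let $N$ be large. With probability at least $1-N^{-2}$, there is a decomposition $\mathbb P=\frac1N\sum_j\mathbb Q_j$ into probability distributions such that:*

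*(i) each $\mathbb Q_j$ is supported within distance $\epsilon$ of $\hat\xi^j$;*

*(ii) the mean of $\mathbb Q_j$ is exactly $\hat\xi^j$ for every $j\notin\mathcal B$;*

*(iii) inequality (4) holds.*

*Proof.* Given in Appendix E. □

For $d\ge5$, property (i) alone is the matching bound recalled in Section 1.1. Theorem 4 says that exact centering costs only a constant factor in the radius.

The change of behavior at dimension four is real. Let $\varphi$ be a nonzero smooth function supported in the interior of $S$. For small $\epsilon$, properties (i) and (ii) and Taylor's formula give $|\mathbb E\varphi-\widehat{\mathbb E}\varphi|=O(\epsilon^2)$. By the central limit theorem, $\epsilon$ must then be at least of order $N^{-1/4}$ in probability. Covering $S$ also requires $\epsilon\ge cN^{-1/d}$. Hence the exponent $1/\max\{d,4\}$ is optimal in every dimension.

## 7. Conclusion

The first-order price of sample robust optimization is not needed to prevent overfitting. One linear hedge per sample path removes it, preserves the upper bound on the cost of every decision rule, and gives the minimax exponent.

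Our rate requires a density bounded below on a convex support. The improvement also requires a continuous optimal cost, which can fail with integer decisions. Rates for unbounded supports, and the numerical value of hedging at moderate sample sizes, remain to be studied.

## Appendix A: Details for Example 1 from Section 3

Define the *excess* of path $j$ as its worst-case cost minus $\sum_i(\hat z^j_i+\epsilon)$. Evaluating at the top corner of the box shows that a rule with capacity $w$ has excess at least $-w$.

Let $w_0=c_1N^{-1/(d-1)}$ and $T_j=\hat z^j+\epsilon\mathbf 1-[0,2w_0]^{d-1}$. Call $j$ *isolated* if $T_j$ meets no other $T_i$. This property does not depend on $\epsilon$, and it fails with probability at most $(4c_1)^{d-1}$. Take $c_1$ small and $N$ large. By Markov's inequality and the law of large numbers, with probability at least $0.9$, at most $N/32$ paths are not isolated and $\widehat{\mathbb E}|y|\ge7/16$.

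Buy capacity $w_0$. Set $x=-w_0\operatorname{sign}(\hat y^j)$ on $T_j$ for each isolated $j$, and set $x=0$ elsewhere. For an isolated path:

- a perturbation with $z\in T_j$ gives excess at most $w_0/8-w_0(|\hat y^j|-\epsilon)$;
- any other perturbation gives excess at most $w_0/8-2w_0+w_0$.

Both bounds are at most $w_0(1/4-|\hat y^j|)$. A path that is not isolated has excess at most $9w_0/8\le w_0(1/4-|\hat y^j|)+2w_0$.

The average excess is thus at most $w_0(1/4-7/16+1/16)=-w_0/8$. Every rule that does at least as well in (2) has $w\ge w_0/8$, and hence regret at least $w_0/64$. □

## Appendix B: Proof of Theorem 1 from Section 4.2

Part (a) follows from Theorem 2 with $f=F_x$, and it implies $J^*\le\widetilde J_N$.

For the upper bound, use $x^*$ with the hedges $\lambda^j=\nabla F_1(\hat\xi^j)-\nabla F_2(\hat\xi^j)$. These gradients exist almost surely, and $\|\lambda^j\|_*\le2L$. Choose $t=C\epsilon$ so that $\|h\|\le2\epsilon$ implies $\|h\|_1\le t$, and define

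$$\Delta(z)=\sum_{i=1}^d\big[F_1(z+te_i)+F_1(z-te_i)-2F_1(z)\big].$$

The function $h\mapsto F_1(z+h)-F_1(z)-\nabla F_1(z)\cdot h$ is convex and nonnegative. On $\{\|h\|_1\le t\}$ it is therefore at most the sum of its values at the vertices $\pm te_i$, which is $\Delta(z)$. Since $F_2$ lies above its tangent planes,

$$\sup_{\zeta\in\mathcal U^j}\big\{F_{x^*}(\zeta)-\lambda^j\cdot(\zeta-\hat\xi^j)\big\}\le F_{x^*}(\hat\xi^j)+\Delta(\hat\xi^j).$$

For a Lipschitz function $g$ of one variable,

$$\int_{-\kappa}^{\kappa}[g(s+t)+g(s-t)-2g(s)]\,ds=\int_0^t\big[g(\kappa+s)-g(\kappa+s-t)-g(s-\kappa)+g(s-\kappa-t)\big]\,ds,$$

which is at most $2t^2\operatorname{Lip}(g)$. Since $\Delta\ge0$ and the density is at most $\kappa$, Fubini's theorem gives $\mathbb E\Delta\le CL\epsilon^2$.

On $S$, the function $F_{x^*}+\Delta$ takes values in an interval of length $CL$. By Hoeffding's inequality, with probability at least $1-N^{-2}$,

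$$\widetilde J_N\le J^*+CL\epsilon^2+CL\sqrt{\log N/N}+2L\epsilon^2.$$

Finally, $\sqrt{\log N/N}\le\rho_N^2\le C\epsilon^2$. The regret bound follows from this estimate and part (a). □

## Appendix C: Proof of Theorem 2 from Section 4.2

Each hedge defines an affine function that lies above $f$ near one sample path. We interpolate these functions to obtain a function $u$, and we measure their disagreement by a number $\Omega$. Up to boundary terms, $\mathbb Ef$ lies below $\mathbb Eu$ by a fixed multiple of $\Omega$, whereas the sampling error of $u$ is only a small multiple of $\Omega$.

### C.1. Preliminaries

All distances in this appendix are in the $\ell_\infty$-norm, and all cubes are axis-parallel. Let $s_0$ be the smallest power of two that is at least $2\kappa+2$.

The convex set $S$ has diameter at most $2\kappa$ and volume at least $1/\kappa$, so it contains a cube of side $c$. Shrinking $S$ toward one of its points gives the first fact below. The second is standard for bounded convex sets.

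- **(G1)** There is a constant $c_0>0$ such that, for $z\in S$ and $0<t\le s_0$, the set $\{y\in S:|y-z|\le t\}$ contains a cube of side $c_0t$.
- **(G2)** For $t\le3$, the set of points within $t$ of $\partial S$ has volume at most $Ct$.

We use two large parameters, $K\ge1$ and an integer $M$. *Until they are fixed at the end of the proof, the constants $c,C$ do not depend on them.* Let $r$ be the power of two in $[K\rho_N,2K\rho_N)$, and let $R=Mr$. We take $N$ large enough that $R\le1$.

*Nodes* are points of $r\mathbb Z^d$, and *cells* are the cubes of this grid. The tent function at a node $a$ is $\phi_a(z)=\prod_i\max\{0,1-|z_i-a_i|/r\}$. These functions satisfy

$$\sum_a\phi_a(z)=1,\qquad\sum_a\phi_a(z)\,a=z,\qquad\int\phi_a=r^d.\tag{5}$$

Let $G$ be the set of nodes within $2r$ of $S$. Let $G^\circ$ be the set of *interior* nodes, meaning those $a$ with $\{z:|z-a|\le r\}\subseteq S$. By (G1), each $a\in G$ has an interior node $\pi(a)$ within distance $C_0r$, where $C_0=2+3/c_0$. We take $\pi(a)=a$ on $G^\circ$. Each node has at most $C$ preimages under $\pi$. We require $M\ge\max\{2C_0+2,\,16/c_0\}$.

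Let $S'$ be the open convex set of points at distance less than $r$ from $S$. For a linear combination $u$ of tent functions, let $\mu_u$ be the total variation measure of its distributional Hessian, and put

$$[u]=\int_{S'}|\nabla u|+\mu_u(S').$$

By scaling, $[\phi_a]\le Cr^{d-2}$.

### C.2. An intermediary result

The following lemma is the only probabilistic step. It applies the dyadic method of Ajtai et al. (1984) with affine approximations in place of constant ones.

**Lemma 1.** *If $K$ and $N$ are large, then with probability at least $1-N^{-2}$:*

*(i) every cell contained in $S$ contains a sample path, and every cell contains at most $CNr^d$ of them;*

*(ii) $|\mathbb Eu-\widehat{\mathbb E}u|\le CK^{-2}r^2[u]$ for every linear combination $u$ of tent functions.*

*Proof.* Subdivide $B_0=[-s_0/2,s_0/2)^d$ dyadically down to side $r$, keeping the cubes that meet $S$. There are at most $CN$ of them.

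A cube $B$ of side $s$ has probability at most $\kappa s^d$, and $s^d\ge K^d\log N/N$. Apply Bernstein's inequality to the $2^d$ multilinear monomials in the normalized coordinates of each cube, and take a union bound. With probability at least $1-N^{-2}$,

$$\big|(\mathbb E-\widehat{\mathbb E})[q\,1_B]\big|\le C\sqrt{s^d\log N/N}\ \sup_B|q|\tag{6}$$

for all these cubes and all multilinear polynomials $q$. For $q=1$ and $s=r$, the right side is at most $CK^{-d/2}r^d$. This proves (i).

For (ii), we use the Poincaré inequality on a bounded open convex set $O$: the $L^1(O)$-distance of a function from its mean is at most $C\operatorname{diam}(O)$ times its total variation on $O$ (Acosta and Durán 2004; the extension to functions of bounded variation follows by approximation).

Let $B^*$ be the intersection of $S'$ with the open cube of side $3s$ concentric with $B$. Let $q_B$ be the affine function that has the same mean and the same mean gradient as $u$ on $B^*$. Applying the Poincaré inequality to $\nabla u$ and then to $u-q_B$ gives

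$$\int_{B^*}|u-q_B|\le Cs^2\mu_u(B^*).$$

By (G1), $B^*$ contains a cube of side $cs$. If $B_+$ is the parent of $B$, then $B^*\subseteq B_+^*$. Equivalence of norms on affine functions therefore gives

$$\sup_B|q_B-q_{B_+}|\le Cs^{2-d}\mu_u(B_+^*).$$

If $B$ has side $r$, then its interior lies in $B^*$ and $u$ is multilinear on it. Hence $\sup_B|u-q_B|\le Cr^{2-d}\mu_u(B^*)$.

On $S$ we have

$$u=q_{B_0}+\sum_{B\ne B_0}(q_B-q_{B_+})1_B+\sum_{B\text{ of side }r}(u-q_B)1_B.$$

Apply (6) to each term. The constant part of $q_{B_0}$ contributes nothing, and $|\nabla q_{B_0}|\le C\int_{S'}|\nabla u|$. At each scale, the sets $B^*$ have bounded overlap. Thus

$$|\mathbb Eu-\widehat{\mathbb E}u|\le C[u]\sqrt{\log N/N}\sum_{s\text{ dyadic},\ r\le s\le s_0}s^{2-d/2}.$$

The sum is at most $C$ for $d\le3$, at most $C\log N$ for $d=4$, and at most $Cr^{2-d/2}\le C\rho_N^{2-d/2}$ for $d\ge5$. In each case, the right side is at most $C\rho_N^2[u]\le CK^{-2}r^2[u]$. □

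### C.3. Proof of Theorem 2

We work on the event of Lemma 1. The constant $C_*$ will be large enough that $|h|\le3R$ implies $\|h\|\le\epsilon$. Every point of $S$ is within $(C_0+2)r\le R$ of a sample path, so the sets $\mathcal U^j$ cover $S$.

Fix $f$ and the hedges. We may assume that each supremum in the theorem, denoted $v_j$, is finite. Then

$$\ell_j(z)=v_j+\lambda^j\cdot(z-\hat\xi^j)$$

is an affine function that is at least $f$ on $\mathcal U^j$. Let $\Lambda=\max_{j\in\mathcal B}\|\lambda^j\|_*$. This bounds the hedge of every sample path within $3R$ of $\partial S$.

**Step 1: Interpolation.** For $a\in G^\circ$, consider the functions $\ell_j$ with $|\hat\xi^j-a|\le(C_0+1)r$. There is at least one, by Lemma 1(i). Let $h_a$ be one whose value at $a$ is smallest. For the other nodes of $G$, let $h_a=h_{\pi(a)}$.

Each $h_a$ comes from a sample path within $(2C_0+1)r\le R-r$ of $a$. Therefore

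$$h_a(z)\ge f(z)\qquad\text{for all }z\in S\text{ with }|z-a|\le R+r.\tag{7}$$

Define $u=\sum_{a\in G}h_a(a)\phi_a$.

Suppose that $\phi_a(\hat\xi^j)>0$. Then $\ell_j$ was a candidate at $\pi(a)$, so $h_a(\pi(a))\le\ell_j(\pi(a))$. If $a$ is interior, this says that $h_a(a)\le\ell_j(a)$. Otherwise $\hat\xi^j$ is within $2r$ of $\partial S$, both slopes are bounded by $\Lambda$, and $h_a(a)\le\ell_j(a)+C\Lambda r$. By (G2) and Lemma 1(i), the second case concerns at most $CNr$ sample paths.

Since $v_j=\sum_a\phi_a(\hat\xi^j)\ell_j(a)$ by (5), we obtain

$$\widehat{\mathbb E}u\le\frac1N\sum_jv_j+C\Lambda r^2.\tag{8}$$

**Step 2: Positive and negative disagreements balance.** Let $n=(2M+1)^d$. For interior nodes, write $a\sim b$ if $|a-b|\le R$, and define

$$D_{ab}=h_a(b)-h_b(b),\qquad\omega_a=\frac1n\sum_{b\sim a}|D_{ab}|,\qquad g_b=\frac1n\sum_{a\sim b}D_{ab}^-,\qquad\Omega=r^d\sum_{a\in G^\circ}\omega_a.$$

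We have $D_{ab}=[h_a(a)-h_b(b)]+\nabla h_a\cdot(b-a)$. When we sum over ordered pairs $a\sim b$, the bracketed terms cancel.

For fixed $a$, the sum $\sum_{b\sim a}(b-a)$ vanishes unless $a$ is within $R+r$ of $\partial S$. By (G2), there are at most $CR/r^d$ such nodes, and each contributes at most $C\Lambda nR$. Hence

$$\frac{r^d}n\sum_{a\sim b}D_{ab}\le C\Lambda R^2.$$

Using $|D|=D+2D^-$, we conclude that

$$\Omega\le2r^d\sum_{b\in G^\circ}g_b+C\Lambda R^2.\tag{9}$$

**Step 3: Disagreement controls values and slopes.** We claim that, for $a\sim b$,

$$\sup_{|z-a|\le2R}|h_a(z)-h_b(z)|+R\,|\nabla h_a-\nabla h_b|\le C(\omega_a+\omega_b).\tag{10}$$

Apply (G1) at the midpoint of $a$ and $b$, with $t=R/2$. Since $M\ge16/c_0$, the resulting cube contains a full rectangular grid $H$ of interior nodes whose sides have length at least $c_0R/4$. The grid $H$ has at least $cn$ nodes.

Each $e\in H$ satisfies $e\sim a$ and $e\sim b$, and $h_a(e)-h_b(e)=D_{ae}-D_{be}$. The average of $|h_a-h_b|$ over $H$ is therefore at most $C(\omega_a+\omega_b)$.

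For any affine function $h$, the average of $|h|$ over $H$ is at least the absolute value of $h$ at the center of $H$. Pairing each node with its reflection in the $i$th coordinate shows that the average is also at least $cR|\partial_ih|$. These two bounds give (10).

**Step 4: Disagreement lowers the true expectation.** For $b\in G^\circ$, define

$$\tilde h_b=h_b+\frac1n\sum_{a\sim b:\ D_{ab}<0}(h_a-h_b).$$

For the other nodes of $G$, set $\tilde h_b=h_b$ and $g_b=0$. In both cases, $\tilde h_b(b)=h_b(b)-g_b$.

Each $\tilde h_b$ is a convex combination of functions $h_a$ with $|a-b|\le R$. By (7), it is at least $f$ at every point of $S$ where $\phi_b>0$. Thus, for $z\in S$,

$$f(z)\le\sum_b\phi_b(z)\tilde h_b(z)=u(z)-\sum_bg_b\phi_b(z)+E(z),\qquad E(z)=\sum_b\phi_b(z)\,\nabla\tilde h_b\cdot(z-b).$$

By (5), subtracting a common vector from all the slopes does not change $E(z)$. On a cell whose corners are all interior, subtract $\nabla h_{b_0}$ for one corner $b_0$. Since $r/R=1/M$, inequality (10) gives

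$$|E(z)|\le\frac CM\sum_{b\text{ corner}}\Big(\omega_b+\frac1n\sum_{a\sim b}\omega_a\Big).$$

Each cell has probability at most $\kappa r^d$, so these cells contribute at most $C\Omega/M$ to $\mathbb E|E(\xi)|$.

All remaining points of $S$ are within $2r$ of $\partial S$, so they have total probability at most $Cr$. At those points, every slope involved comes from a sample path within $3R$ of $\partial S$, and so $|E|\le C\Lambda r$.

Finally, $\mathbb E\phi_b\ge r^d/\kappa$ for interior $b$. Combining these estimates with (9) yields

$$\mathbb Ef\le\mathbb Eu-\frac\Omega{2\kappa}+\frac{C\Omega}M+C\Lambda R^2.\tag{11}$$

**Step 5: Disagreement controls the sampling error.** The open sets $S'\cap\{z:|z-a|<r\}$, for $a\in G$, cover $S'$. On the set indexed by $a$, identity (5) gives

$$u-h_a=\sum_{b\in G:\ |b-a|\le r}\big(h_b(b)-h_a(b)\big)\phi_b.$$

Here $\pi(a)\sim\pi(b)$, so (10) bounds each coefficient in absolute value by $C(\omega_{\pi(a)}+\omega_{\pi(b)})$. Summing over $a$ and using $[\phi_b]\le Cr^{d-2}$, we obtain

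$$[u]\le\frac{C\Omega}{r^2}+Cr^d\sum_{a\in G^\circ}|\nabla h_a|.$$

To bound the last sum, walk from $a$ in the first coordinate direction until the next node is not interior. The final node is within $2r$ of $\partial S$, so its slope is bounded by $\Lambda$. By (10),

$$|\nabla h_a|\le C\Lambda+\frac CR\sum_b\omega_b,$$

where $b$ runs over the interior nodes on the line through $a$. Each line contains at most $C/r$ interior nodes. It follows that $r^d\sum_a|\nabla h_a|\le C\Lambda+C\Omega/(rR)$, and hence $[u]\le C\Lambda+C\Omega/r^2$. Lemma 1(ii) now gives

$$\mathbb Eu\le\widehat{\mathbb E}u+\frac{C\Omega}{K^2}+C\Lambda r^2.\tag{12}$$

**Step 6: Conclusion.** Combining (8), (11), and (12),

$$\mathbb Ef\le\frac1N\sum_jv_j-\Big(\frac1{2\kappa}-\frac CM-\frac C{K^2}\Big)\Omega+C\Lambda R^2.$$

Fix $M$ and $K$ so that the expression in parentheses is nonnegative. Since $R\le2MK\rho_N$, we can then fix $C_*$ so that $\epsilon\ge C_*\rho_N$ implies both $CR^2\le\epsilon^2$ and the requirement at the start of this proof. The event of Lemma 1 depends on neither $f$ nor the hedges, so the inequality holds for all of them simultaneously. □

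## Appendix D: Proof of Theorem 3 from Section 4.3

### D.1. Representing piecewise affine costs

A continuous piecewise affine function with finitely many pieces becomes convex if we add a sufficiently large multiple of $\sum_H\operatorname{dist}(\cdot,H)$. Here $H$ runs over hyperplanes containing its kinks. It suffices for the multiple to dominate the jumps of the gradient. In particular, any such function $\psi_k$ can be written as $\max_i\alpha_{ki}+\min_i\beta_{ki}$ with affine $\alpha_{ki}$ and $\beta_{ki}$.

Let $y\ge0$ be a first-stage decision. After $\xi$ is observed, introduce variables $v_k$ and $z_{ki}\ge0$ with

$$v_k\ge y_k\alpha_{ki}(\xi)\ \text{ for all }i,\qquad\sum_iz_{ki}=y_k,$$

and charge $\sum_kv_k+\sum_{k,i}\beta_{ki}(\xi)z_{ki}$. This problem has the form (1), and its smallest cost given $y$ and $\xi$ is $\sum_ky_k\psi_k(\xi)$. Signed weights are obtained by including both $\psi_k$ and $-\psi_k$. We may therefore describe instances by costs of this kind, with $y$ in a polytope.

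### D.2. Proof of part (a)

We use Assouad's method (Tsybakov 2009, Chapter 2). Let $\tau(z)=\max\{0,1-4|z|\}$ and

$$\psi(z)=\tau\big(z-\tfrac14\mathbf 1\big)-\tau\big(z-\tfrac34\mathbf 1\big).$$

The function $\psi$ is supported on $[0,1]^d$, has integral zero, and satisfies $|\psi|\le1$.

For $d\ge4$, set $s=1/\lceil N^{1/d}\rceil$ and $\eta=1/2$. For $d\le3$, set $s=1$ and $\eta=1/(2\sqrt N)$. Divide $[0,1]^d$ into cubes of side $s$, and let $\psi_k$ be the copy of $\psi$ rescaled to the $k$th cube. For a sign vector $\sigma$, consider the density and cost

$$p_\sigma=1+\eta\sum_k\sigma_k\psi_k,\qquad s^2\sum_ky_k\psi_k(\xi)\quad\text{with }y_k\in[-1,1].$$

The density takes values in $[1/2,3/2]$.

For every $y$, the gradient of the cost is at most $Cs$. Its kinks lie on hyperplanes of the form $z_i\in\frac s4\mathbb Z$ or $z_i\pm z_l\in\frac s4\mathbb Z$, of which at most $C/s$ meet the unit cube. Adding the convex $C$-Lipschitz function $Cs\sum_H\operatorname{dist}(\cdot,H)$ makes the cost convex. After the cost is multiplied by a constant, all these instances therefore belong to $\mathcal C$.

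The regret of a rule with first-stage decision $y$ is at least $c\eta s^{d+2}\sum_k(1+y_k\sigma_k)$. If $\sigma$ and $\sigma'$ differ in one sign, then

$$\mathrm{KL}(p_\sigma,p_{\sigma'})\le\chi^2(p_\sigma,p_{\sigma'})\le8\eta^2s^d\le2/N.$$

The inequality $\int\min\{p,q\}\ge\frac12e^{-\mathrm{KL}(p,q)}$ shows that the two laws of the sample have overlap at least $e^{-2}/2$. For uniformly random $\sigma$, any method thus satisfies $\mathbb E[1+y_k\sigma_k]\ge e^{-2}/2$ for each $k$.

Summing over the $s^{-d}$ cubes gives average regret at least $c\eta s^2$, which is the claimed bound. □

### D.3. Proof of part (b)

Let $\mathbb P$ be uniform on $[0,1]^d$, and divide this cube into cubes of side $s=1/\lceil5(4N)^{1/d}\rceil$. For the $k$th cube, choose a continuous piecewise affine $\psi_k$ with values in $[0,1]$ that equals one on the concentric cube of side $3s$ and vanishes outside the concentric cube of side $5s$. Then $\mathbb E\psi_k\le1/(4N)$ and $\sum_k\psi_k\le5^d$.

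Choose $\epsilon_0=cs$ so that $\|h\|\le\epsilon_0$ implies $|h|\le s$. Put $\delta=\epsilon_0\|e_1\|_*/3$, so that $cN^{-1/d}\le\delta\le1/15$. The first-stage decisions satisfy

$$a,w\in[0,1],\qquad0\le y_k\le w,\qquad\sum_ky_k\le Nw,$$

and the cost is

$$(1-a)\big(e_1\cdot\xi-\tfrac12\big)+a\delta+\frac w2-\sum_ky_k\psi_k(\xi).$$

Its expectation is at least $a\delta+w/4$. Hence $a=w=0$ is optimal, and the optimal cost is affine with mean zero. After scaling by a constant, the instance belongs to $\mathcal C$.

Since $d\ge3$, Hoeffding's inequality gives $|\widehat{\mathbb E}[e_1\cdot\xi]-\frac12|\le\delta$ with probability at least $1-N^{-2}$. On this event, the objective of (2) is at least

$$(1-a)\big(\epsilon\|e_1\|_*-\delta\big)+a\delta-5^dw.\tag{13}$$

Suppose first that $\epsilon\ge\epsilon_0$. The choice $a=1$, $w=0$ has objective $\delta$. By (13), an optimal solution satisfies $(1-a)\delta\le5^dw$. Its regret is at least $a\delta+w/4\ge\delta/(4\cdot5^d)$.

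Suppose next that $\epsilon<\epsilon_0$. Take $a=w=1$, and set $y_k=1$ on the cubes that contain a sample path and $y_k=0$ on the others. This choice has objective at most $\delta-1/2$. By (13), an optimal solution satisfies $5^dw\ge1/2-2\delta$, so its regret is at least a positive constant. □

## Appendix E: Proof of Theorem 4 from Section 6

We use a separation argument in the manner of Strassen (1965). Apply Theorem 2 with the compact sets $\mathcal U^j=\{\zeta\in S:\|\zeta-\hat\xi^j\|\le\epsilon\}$. Let $\mathcal A$ be the set of mixtures $\frac1N\sum_j\mathbb Q_j$ in which $\mathbb Q_j$ is supported on $\mathcal U^j$ and properties (ii) and (iii) hold. This set is convex and weakly compact, and it contains the empirical distribution.

For a continuous function $f$, consider

$$\frac1N\sum_j\mathbb E_{\mathbb Q_j}\big[f(\zeta)-\lambda^j\cdot(\zeta-\hat\xi^j)\big]+\epsilon^2\max_{j\in\mathcal B}\|\lambda^j\|_*.$$

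Its infimum over the hedges equals $\frac1N\sum_j\mathbb E_{\mathbb Q_j}f$ if (ii) and (iii) hold, and equals $-\infty$ otherwise. Its supremum over the distributions $\mathbb Q_j$ is the right side of the inequality in Theorem 2.

The expression is continuous and convex in the hedges. It is continuous and affine in the distributions, which range over a compact convex set. Sion's minimax theorem therefore allows the infimum and supremum to be exchanged, and Theorem 2 gives

$$\mathbb E_{\mathbb P}f\le\max_{\mathbb Q\in\mathcal A}\mathbb E_{\mathbb Q}f\qquad\text{for every continuous }f.$$

No continuous function separates $\mathbb P$ from $\mathcal A$, so $\mathbb P\in\mathcal A$ by the Hahn–Banach theorem. □
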